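# Weight-independent error bounds for Kaczmarz-type methods on inconsistent linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error estimates for sketch-and-project methods on inconsistent systems depend on the inner product and on the sampling, and they blow up when either degenerates. We prove that, for a finite set of sketches and any diagonal inner product, the error obeys a bound that depends on neither and holds for every order of the steps. The theorem extends to Bregman–Kaczmarz methods, uniformly over all coordinatewise mirror maps with a bounded number of convex or concave pieces. For the diagonally weighted Kaczmarz method on matrices with bounded integer entries, the worst-case constant is doubly exponential in the number of unknowns.

## 1. Introduction

Methods of Kaczmarz type solve \(Ax=b\), where \(A\in\mathbb R^{m\times n}\), by enforcing one equation, or a few, at a time. Measured data have the form \(b=Ax^*+\eta\), and then the equations usually contradict each other. The iterates \(x^k\) keep moving, and one asks how far from \(x^*\) the noise \(\eta\) can drive them. Throughout, \(A_i\) is the \(i\)th row of \(A\), and \(\|\cdot\|\) without a subscript is the maximum norm.

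The convergence theorem of Strohmer and Vershynin [1] was carried over to noisy data in [2, 3]. Morijiri, Aishima and Matsuo [4] treated the whole family of Gower and Richtárik [5], whose parameters are a positive definite matrix \(B\) and the law of a random sketch \(S\). In the notation recalled in Section 2, they obtained

\[
\mathbf E\|x^k-x^*\|_B^2\le\alpha^k\|x^0-x^*\|_B^2+\frac{\eta^T\mathbf E[Y]\eta}{1-\alpha}.\tag{1}
\]

The last term, the horizon, depends on both parameters. Take the equations \(x_1=1\), \(x_1=-1\), \(x_2=0\) with \(x^*=0\) and \(B=\operatorname{diag}(\beta,1)\), and draw the third with probability \(q\le1/2\). The horizon in (1) is \(\beta(1-q)/q\), although the iterates end up at distance 1 from \(x^*\).

Two classical theorems each remove one of the parameters.

- For a fixed inner product, projections onto finitely many affine subspaces stay bounded in every order [6, 7], as do perceptron iterates [8]. Quantitative results in this direction [9–12] are tied to the chosen inner product.
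- A single weighted projection is bounded uniformly over all diagonal weights. This is the theorem of Dikin, Stewart and Todd [13, 14]. It gives no control over long products of projections.

We remove both parameters at once. For a finite set of sketches, there is a constant \(C\) such that every positive diagonal \(B\) and every order of the sketches give

\[
\|x^k-x^*\|\le C(\|x^0-x^*\|+\|\eta\|),\qquad \limsup_{k\to\infty}\|x^k-x^*\|\le C\|\eta\|.\tag{2}
\]

The second bound requires that the sketched equations together have rank \(n\) and that each sketch be used infinitely often. Our main result, Theorem 3, allows the weights to be replaced by nonlinear monotone functions of the coordinates with a bounded number of convex or concave pieces. For the sparse Kaczmarz method it gives a horizon that, unlike the one in [15], does not involve the threshold or the smallest nonzero entry of the solution.

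The constant in Theorem 3 comes from a compactness argument. For diagonal weights and integer matrices we also give an explicit, doubly exponential bound, and we show that doubly exponential growth occurs.

The closest work on nonlinear geometries known to us concerns mass-action kinetics, whose mirror map is the logarithm. Invariant regions adapted to a hyperplane arrangement were developed there in [16, 17], and boundedness and persistence of weakly reversible systems are proved in [18]. We borrow the idea of such regions, and we claim no novelty for qualitative boundedness in that geometry.

## 2. Gower-Richtárik method and separable geometries

For a sketch \(S\) with \(m\) rows, put \(Y:=S(S^TAB^{-1}A^TS)^\dagger S^T\). One step of the Gower-Richtárik method is

\[
x^k=x^{k-1}-B^{-1}A^TY(Ax^{k-1}-b),\tag{3}
\]

and \(\alpha:=1-\lambda_{\min}(B^{-1}A^T\mathbf E[Y]A)\) in (1). The choice \(S=e_i\) is the Kaczmarz step in the inner product \(B\). We use only two properties of (3):

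\[
B(x^k-x^{k-1})\in\operatorname{range}(A^TS),\qquad \|S^TA(x^k-x^*)\|_2\le\|S^T\eta\|_2.\tag{4}
\]

The second holds because \(S^TA(x^k-x^*)\) is the orthogonal projection of \(S^T\eta\) onto \(\operatorname{range}(S^TA)\).

Let \(\Omega\) be a product of open intervals \(\Omega_j\). A map \(X(\xi)=(X_1(\xi_1),\dots,X_n(\xi_n))\) on \(\Omega\) is a *\(p\)-tame geometry* if each \(X_j\) is continuous and nondecreasing, and \(\Omega_j\) splits into at most \(p\) intervals on each of which \(X_j\) is convex or concave.

Examples with \(p\le2\) are \(t/\beta\), the exponential (multiplicative ART), soft thresholding (sparse Kaczmarz), signed powers, the logistic function and the logarithm. Each coordinate may have its own function, shift and positive weight.

Given \(x^*\) and \(\varepsilon\ge0\), we call \(x^k=X(\xi^k)\) an *\(\varepsilon\)-admissible sequence* if, for all \(k\ge1\) and all \(i\),

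\[
\xi^k=\xi^{k-1}-A^T\lambda^k,\qquad \lambda_i^kA_i(x^k-x^*)\ge-\varepsilon|\lambda_i^k|.\tag{5}
\]

Thus a step may use any rows, provided that it overshoots none of their noiseless hyperplanes by more than \(\varepsilon\). The choice of \(\lambda^k\) may be random, greedy or adversarial.

An exact Bregman–Kaczmarz step takes \(\lambda^k=\tau e_i\), with \(\tau\) chosen so that \(A_ix^k=b_i\). It satisfies (5) with \(\varepsilon=\|\eta\|\). So does every shorter step, that is, every step with \(\tau(A_ix^k-b_i)\ge0\).

## 3. Error analysis uniform in the geometry

The proof of (1) measures the error in the \(B\)-norm, which hardly sees a coordinate of small weight. We use instead functions

\[
V(\xi)=\max_{\zeta\in\Xi}(\zeta^T\xi+c_\zeta)
\]

with a finite set \(\Xi\) of *slopes*. A slope is *active* at \(\xi\) if it attains the maximum, and \(c_\zeta=-\infty\) is allowed for unused slopes. We want each active slope to approximate \(X(\xi)\), within a tolerance that may depend arbitrarily on the slope. In Euclidean geometry, the power diagram [19] of a finite cover by small balls does this. The difficulty is to keep \(\Xi\) finite while the geometry degenerates.

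We therefore consider a sequence of geometries indexed by \(N\), and we suppress this index. Fix a nonprincipal ultrafilter on the positive integers. Limits in \(N\), and the phrase "almost all \(N\)", refer to it. Write \(a\ll b\) if \(\lim a/b=0\), and \(a\lesssim b\) if \(\lim a/b<\infty\). For positive sequences, either \(a\ll b\) or \(b\lesssim a\). Inequalities and minima of vectors are taken coordinatewise.

**Lemma 1** *Let \(\ell\in(0,\infty)^d\), and let \(\delta\) be any positive function on the box \([0,\ell]\). For each \(N\), let \(X_j:[0,\infty)\to[0,\ell_j]\) be continuous, concave and nondecreasing, with \(X_j(0)=0\) and \(\sup X_j=\ell_j\). Then there is a finite set \(\Xi\subset[0,\ell]\), independent of \(N\), such that for almost all \(N\) some \(V\) with slopes in \(\Xi\) satisfies*

\[
\|X(\xi)-\zeta\|<\delta(\zeta)\quad\text{whenever \(\zeta\) is active at \(\xi\ge0\).}
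\]

**Proof** Let \(\psi_j\) be the inverse of \(X_j\) on \([0,\ell_j)\). It is convex and increasing. Put \(\psi_j(t)=0\) for \(t<0\). For a given \(\xi\), write

\[
T(u,s):=\{j:X_j(\xi_j)<u_j-s\}.
\]

A *complex* \(\mathcal K\) is a family of subsets of \(\{1,\dots,d\}\), possibly empty, that is closed under taking subsets. Its *vertices* are the elements of its members.

For \(u\in[0,\ell]\), call \((u,\mathcal K)\) *solvable* if there are a finite set of slopes in \([0,u]\) and a *margin* \(s>0\), both independent of \(N\), with the following property. For almost all \(N\), some \(V\) with these slopes satisfies, for all \(\xi\ge0\),

\[
|V(\xi)-u^T\xi|\le E:=s^{-1}\sum_{j\text{ vertex}}\psi_j(u_j-s),\tag{6}
\]

\[
\|\min(X(\xi),u)-\zeta\|\le\delta(\zeta)-s\quad\text{if \(\zeta\) is active and }T(u,s)\in\mathcal K.\tag{7}
\]

We call \(E\) the *error*. Any smaller positive number is also a margin.

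We prove that every pair is solvable, by induction on the number of members of \(\mathcal K\). The lemma is the case where \(u=\ell\) and \(\mathcal K\) contains all subsets. If \(\mathcal K\) is empty, or if \(u_j=0\) at all vertices, take \(V=u^T\xi\) and \(s=\delta(u)/2\).

Now let \(\mathcal K\) be nonempty, and assume the claim for its proper subcomplexes. Define

\[
\mathcal K^J:=\{T\in\mathcal K:T\not\supseteq J\},\qquad \mathcal K_J:=\{T:T\cup J\in\mathcal K\}.
\]

The subcomplex \(\mathcal K^J\) is proper when \(J\in\mathcal K\). The subcomplex \(\mathcal K_J\) is proper unless \(J\subseteq J_0:=\{j:\mathcal K_{\{j\}}=\mathcal K\}\). Every subset of \(J_0\) belongs to \(\mathcal K\).

*Step 1: gluing two solutions.* Let \(w\le u\), and suppose that \(J:=\{j:w_j<u_j\}\) is a nonempty member of \(\mathcal K\). Let \(V_0\) solve \((u,\mathcal K^J)\) and let \(V_1\) solve \((w,\mathcal K_J)\), with margins \(s_0,s_1\) and errors \(E_0,E_1\). Put

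\[
c:=E_0+E_1+\sum_{j\in J}(u_j-w_j)\psi_j(u_j-s_0),\qquad V:=\max(V_0,V_1+c).
\]

We claim that \(V\) solves \((u,\mathcal K)\) under two conditions.

- (a) Either \(\mathcal K_J=\mathcal K\), or \(s_1<u_j-w_j\) for all \(j\in J\).
- (b) For almost all \(N\), wherever \(V=V_1+c\) we have \(\min(X_j,u_j)\le w_j+s_1/2\) for all \(j\in J\).

Take \(s\le\min(s_0,s_1/2)\). Since \(-E_0\le V-u^T\xi\le2c\), inequality (6) holds once \(s\) is small enough. To check (7), assume \(T(u,s)\in\mathcal K\).

Where \(V=V_0\), we have

\[
\sum_{j\in J}(u_j-w_j)\bigl(\xi_j-\psi_j(u_j-s_0)\bigr)\ge0.
\]

Hence some \(j\in J\) lies outside \(T(u,s_0)\). So \(T(u,s_0)\in\mathcal K^J\), and (7) for \(V_0\) applies.

Where \(V=V_1+c\), note that \(T(w,s_1)\subseteq T(u,s)\). In the second case of (a), condition (b) also gives \(J\subseteq T(u,s)\). In both cases \(T(w,s_1)\in\mathcal K_J\), so (7) for \(V_1\) applies. By (b), replacing \(\min(X,w)\) with \(\min(X,u)\) costs at most \(s_1/2\). This proves the claim.

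*Step 2: a minimal counterexample.* Suppose that \((w,\mathcal K)\) is solvable with margin \(s_1\). By Step 1, so is \((u,\mathcal K)\) whenever \(u\ge w\) differs from \(w\) only on \(J_0\) and \(\|u-w\|\le s_1/2\).

A chain in \([0,\ell]\) contains points arbitrarily close to its infimum. Hence a chain of unsolvable points that agree outside \(J_0\) has an unsolvable infimum. If the claim fails for \(\mathcal K\), Zorn's lemma thus gives an unsolvable \(u\) that is minimal with respect to lowering coordinates in \(J_0\). By minimality and the induction hypothesis,

\[
(w,\mathcal K_J)\text{ is solvable whenever }w\le u\text{ and }J=\{j:w_j<u_j\}\ne\emptyset.\tag{8}
\]

Call the sequences \(\psi_j(t)\), with \(j\) a vertex and \(0<t<u_j\), the *scales*. Scales exist, since \(u\) does not vanish at all vertices. A scale \(\theta\) is *largest* if every scale is \(\lesssim\theta\). We solve \((u,\mathcal K)\) in each of two cases, which is a contradiction.

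*Step 3: there is no largest scale.* Let \(G\) be the set of vertices \(j\) such that every scale is \(\ll\psi_j(t)\) for some \(t<u_j\). It is nonempty, and all scales of the other vertices are \(\lesssim\theta_0\) for a single scale \(\theta_0\).

Let \(J\) be maximal among the members of \(\mathcal K\) contained in \(G\). Then \(J\ne\emptyset\), and no element of \(G\setminus J\) is a vertex of \(\mathcal K_J\). Take \(V_0\) solving \((u,\mathcal K^J)\), and choose a scale

\[
\theta\gg\theta_0+E_0+\sum_{j\in J}\psi_j(u_j-s_0).
\]

Put \(w_j:=\sup\{t<u_j:\psi_j(t)\ll\theta\}\) for \(j\in J\), so that \(0\le w_j<u_j\). Put \(w_j:=u_j\) otherwise. By (8), some \(V_1\) solves \((w,\mathcal K_J)\), and we decrease its margin until (a) holds.

Every vertex of \(\mathcal K_J\) lies in \(J\) or outside \(G\). Hence \(E_1\ll\theta\), and so \(c\ll\theta\). Wherever \(V=V_1+c\), we have for \(j\in J\)

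\[
(u_j-w_j)\xi_j\le 2c\ll\theta\lesssim\psi_j(w_j+s_1/2).
\]

This gives (b), and Step 1 solves \((u,\mathcal K)\).

*Step 4: there is a largest scale \(\theta\).* For each vertex \(j\), the limit \(\bar\psi_j(t):=\lim\psi_j(t)/\theta\) is finite, convex and nondecreasing for \(t<u_j\). Let \(G\ne\emptyset\) be the set of vertices for which it is not identically zero.

For \(j\in G\), the function \(\bar\psi_j\) vanishes up to some \(v_j\in[0,u_j)\) and then increases strictly and continuously. Let \(\bar X_j:[0,\infty]\to[v_j,u_j]\) be its inverse, extended by the value \(u_j\). Then

\[
\max\bigl(v_j,\min(X_j(\theta y),u_j)\bigr)\to\bar X_j(y)\quad\text{uniformly in }y\ge0.\tag{9}
\]

Indeed, both sides are monotone, and they pass each level \(t\in(v_j,u_j)\) at \(\psi_j(t)/\theta\) and at \(\bar\psi_j(t)\), respectively.

Put \(g_j(y):=\int_0^y(u_j-\bar X_j)\) and \(G_\infty:=\{j\in G:g_j(\infty)=\infty\}\). Let \(J\) be maximal among the members of \(\mathcal K\) contained in \(G_\infty\), and set

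\[
G':=J\cup(G\setminus G_\infty)\ne\emptyset,\qquad g(y):=\sum_{j\in G'}g_j(y_j),\quad y\in[0,\infty]^{G'}.
\]

Let \(V_0\) solve \((u,\mathcal K^J)\) with margin \(s_0\). Its error is at most \(e\theta\) for a constant \(e\). The terms of \(g\) outside \(J\) are bounded, so there is a constant \(c>0\) such that

\[
g(y)\ge c-e\ \Longrightarrow\ y_j>\bar\psi_j(u_j-s_0)+1\text{ for some }j\in J.\tag{10}
\]

For \(J=\emptyset\), this means that the premise never holds.

Consider the points \(w\) with \(w_j\in[v_j,u_j]\) on \(G'\), \(w_j<u_j\) on \(J\), and \(w_j=u_j\) outside \(G'\). For each of them put

\[
L:=\{j\in G':w_j=v_j\},\qquad H:=G'\setminus L,\qquad \mathcal K(w):=\{T\in\mathcal K_{J\cup L}:T\cap H=\emptyset\}.
\]

The pair \((w,\mathcal K(w))\) is solvable, by induction if \(H\ne\emptyset\) and by (8) if \(H=\emptyset\). Let \(V_w\) solve it, with a margin \(s_w\) smaller than every nonzero \(u_j-w_j\) and \(w_j-v_j\), \(j\in G'\). The vertices of \(\mathcal K(w)\) lie in \(L\) or outside \(G\), so the error of \(V_w\) is \(\ll\theta\).

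Let \(\Delta_w(y)\) be \(\sum_{j\in G'}\int_0^{y_j}(\bar X_j-w_j)\) minus its infimum, which is finite. This is a continuous function from \([0,\infty]^{G'}\) to \([0,\infty]\). It vanishes exactly where \(\bar X_j(y_j)=w_j\) for all \(j\in G'\). By compactness, there is \(h_w\in(0,1]\) such that

\[
\Delta_w(y)\le h_w\ \Longrightarrow\ |\bar X_j(y_j)-w_j|\le s_w/3\quad(j\in G').\tag{11}
\]

On the compact set \(\Gamma:=\{g\le c+e+2\}\), we have \(\bar X_j(y_j)<u_j\) for \(j\in J\). Hence the open sets \(\{\Delta_w<h_w/2\}\) cover \(\Gamma\). Keep finitely many \(w\) that give a cover. This choice is independent of \(N\).

With \(y_j=\xi_j/\theta\), adding a suitable constant to \(V_w\) gives

\[
W_w(\xi)=u^T\xi+\theta\bigl(c-g(y)+h_w-\Delta_w(y)+o(1)\bigr),
\]

uniformly in \(\xi\). Let \(V:=\max(V_0,\max_wW_w)\). Then \(|V-u^T\xi|\le(c+e+2)\theta\). Since \(\theta\) is a scale, (6) holds for small \(s\). To check (7), take \(s\) below \(s_0\) and all \(s_w/2\), and assume \(T(u,s)\in\mathcal K\).

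Suppose that \(V=V_0\) at \(\xi\). Then \(g(y)\ge c-e\). This is clear if \(y\notin\Gamma\), and it follows by comparison with a covering \(W_w\) if \(y\in\Gamma\). By (10), \(T(u,s_0)\in\mathcal K^J\), so (7) for \(V_0\) applies.

Suppose that \(V=W_w\) at \(\xi\). Comparison with \(V_0\) gives \(y\in\Gamma\). Comparison with a covering \(W_{w'}\) then gives \(\Delta_w(y)<h_w\). By (9) and (11),

\[
\min(X_j,u_j)\le w_j+s_w/2\quad(j\in G'),\qquad X_j\ge w_j-s_w/2\quad(j\in H).
\]

Thus \(T(w,s_w)\) misses \(H\), and \(T(w,s_w)\cup J\cup L\subseteq T(u,s)\). So \(T(w,s_w)\in\mathcal K(w)\), and (7) for \(V_w\) applies. Replacing \(\min(X,w)\) with \(\min(X,u)\) costs at most \(s_w/2\). Hence \(V\) solves \((u,\mathcal K)\).

(QED)

To pass to tame geometries, we treat every convex or concave piece as a separate coordinate.

**Lemma 2** *Fix \(p\) and a positive function \(\rho\) on \(\mathbb R^n\). For each \(N\), let \(X:\mathbb R^n\to[-2,2]^n\) be a \(p\)-tame geometry. Then there is a finite set \(\Xi\), independent of \(N\), such that for almost all \(N\) there are \(V\) with slopes in \(\Xi\) and \(\kappa>0\) satisfying*

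\[
\zeta^T\xi+c_\zeta\ge V(\xi)-\kappa\ \Longrightarrow\ \|X(\xi)-\zeta\|\le\rho(\zeta).\tag{12}
\]

**Proof** Split the \(j\)th axis into consecutive closed intervals \(I_{j1},\dots,I_{jp}\) on which \(X_j\) is convex or concave. Let \(\pi_{jl}\) be the nearest-point map onto \(I_{jl}\). The values of \(X_j\) at the ends of these intervals, including \(\pm\infty\), have limits \(t_{j0}\le\dots\le t_{jp}\) in \(N\). On each interval, compose \(X_j\) with the affine map that sends the end values to their limits. This gives a geometry \(\tilde X\) with \(\sup\|\tilde X-X\|\to0\).

Suppose that \(\ell_{jl}:=t_{jl}-t_{j,l-1}>0\). We distinguish two cases.

- If \(\tilde X_j\) is concave on \(I_{jl}\) for almost all \(N\), let \(a_{jl}\) be the left end of \(I_{jl}\), and put \(\sigma_{jl}=1\), \(o_{jl}=t_{j,l-1}\).
- Otherwise let \(a_{jl}\) be the right end, and put \(\sigma_{jl}=-1\), \(o_{jl}=t_{jl}\).

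In both cases \(a_{jl}\) is finite, because \(\tilde X_j\) is bounded and is not constant on \(I_{jl}\). With \(y_{jl}:=\sigma_{jl}(\pi_{jl}(\xi_j)-a_{jl})\ge0\), we can write

\[
\tilde X_j(\pi_{jl}(\xi_j))=o_{jl}+\sigma_{jl}X_{jl}(y_{jl}),
\]

where \(X_{jl}\), continued by a constant if necessary, is as in Lemma 1. For the pieces with \(\ell_{jl}=0\) we introduce no coordinate, and we put \(\sigma_{jl}=0\), \(o_{jl}=t_{jl}\).

Define the affine map

\[
\Lambda(\upsilon)_j:=t_{j0}+\sum_l(o_{jl}+\sigma_{jl}\upsilon_{jl}-t_{j,l-1}).
\]

It sends \((X_{jl}(y_{jl}))\) to \(\tilde X(\xi)\). Apply Lemma 1, taking for \(\delta(\upsilon)\) the minimum of \(\rho(\Lambda\upsilon)/(3p)\) and the nonzero numbers among \(\upsilon_{jl}\) and \(\ell_{jl}-\upsilon_{jl}\). With the resulting slopes and offsets, set

\[
F_\upsilon(\xi):=\upsilon^Ty+c_\upsilon+\sum_{j,l}o_{jl}\pi_{jl}(\xi_j),\qquad V:=\max_\upsilon F_\upsilon.
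\]

If \(F_\upsilon(\xi)=V(\xi)\), then \(\xi\) lies in the open set \(O_\upsilon\) where all \(|X_{jl}(y_{jl})-\upsilon_{jl}|<\delta(\upsilon)\). On \(O_\upsilon\) we have \(\|\tilde X-\Lambda\upsilon\|\le\rho(\Lambda\upsilon)/3\).

Let \(\xi\in O_\upsilon\), with \(\xi_j\) interior to \(I_{jl}\). For \(l'\ne l\), the value \(X_{jl'}(y_{jl'})\) is \(0\) or \(\ell_{jl'}\), and the choice of \(\delta\) forces \(\upsilon_{jl'}\) to equal it. Therefore

\[
\partial_jF_\upsilon(\xi)=o_{jl}+\sigma_{jl}\upsilon_{jl}=\Lambda(\upsilon)_j.
\]

So \(F_\upsilon\) is locally affine on \(O_\upsilon\), with gradient \(\Lambda\upsilon\). It follows that \(V\) is locally a maximum of affine functions, hence convex, with slopes in the finite set \(\Xi\) of all \(\Lambda\upsilon\).

Represent \(V\) by those affine functions that agree with it on some open set. The set where such a slope \(\zeta\) is active is a polyhedron with nonempty interior. Hence, at each point of this set, \(\zeta=\Lambda\upsilon\) for some \(\upsilon\) with \(F_\upsilon=V\). For almost all \(N\), we thus have \(\|X-\zeta\|\le\rho(\zeta)/2\) there.

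Finally, fix such an \(N\). By Hoffman's bound [20], the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Since \(X\) is uniformly continuous, (12) holds for small \(\kappa\).

(QED)

**Theorem 3** *For every matrix \(A\) and every \(p\), there is a constant \(C=C(A,p)\) such that, in every \(p\)-tame geometry, every \(\varepsilon\)-admissible sequence satisfies*

\[
\|x^k-x^*\|\le C(\|x^0-x^*\|+\varepsilon)\qquad(k\ge0).\tag{13}
\]

*Assume in addition that*

- *(i) \(x^*\) lies in the closure of \(X\bigl(\Omega\cap(\xi^0+\operatorname{range}A^T)\bigr)\);*
- *(ii) for each \(i\), either \(\liminf_k|A_i(x^k-x^*)|\le\varepsilon\) or \(\sum_k|\lambda_i^k|=\infty\).*

*Then*

\[
\limsup_{k\to\infty}\|x^k-x^*\|\le C\varepsilon.\tag{14}
\]

If \(A\) has full column rank, (i) says only that \(x^*\) is in the closure of the range of \(X\).

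**Proof** Let \(a\) range over the rows of \(A\) and of the identity matrix. Let \(\rho(\zeta)\) be the minimum of \(1/2\) and the numbers \(|a\zeta|/(2\|a\|_1)\) with \(a\zeta\ne0\). If (13) or (14) fails for every constant, we obtain for each \(N\) an instance, a number \(R>N\varepsilon\) and a point \(\xi^\circ\), as follows.

- For (13), stop a violating sequence at an index \(k_1\) where \(R:=\|x^{k_1}-x^*\|\) is the largest error so far and exceeds \(N(\|x^0-x^*\|+\varepsilon)\). Put \(\xi^\circ:=\xi^0\).
- For (14), let \(R\) be the upper limit, which is finite once (13) is proved. Discard initial terms so that all errors are at most \(2R\). By (i), choose \(\xi^\circ\in\xi^0+\operatorname{range}A^T\) with \(\|X(\xi^\circ)-x^*\|\le R/N\).

Put \(\hat X_j:=(X_j-x_j^*)/R\) on the smallest interval containing \(\xi_j^\circ\) and all \(\xi_j^k\), and extend it continuously by constants. Then \(\hat X:\mathbb R^n\to[-2,2]^n\) is \((p+2)\)-tame, and Lemma 2 applies.

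Let \(\gamma\) be the minimum of \(1\) and the nonzero numbers \(|a\zeta|/2\) with \(\zeta\in\Xi\). It does not depend on \(N\). Fix an \(N>1/\gamma\) for which (12) holds.

Say that \(\zeta\in\Xi\) *fits* \(\xi\) if \(\|\hat X(\xi)-\zeta\|\le\rho(\zeta)\). In that case, by the definition of \(\rho\),

\[
a\zeta\ne0\ \Longrightarrow\ a\hat X(\xi)\text{ has the sign of }a\zeta\text{ and modulus at least }\gamma.\tag{15}
\]

Since \(\|\hat X(\xi^\circ)\|<\gamma\), only the slope \(0\) fits \(\xi^\circ\). So \(0\) is active at \(\xi^\circ\), and \(\xi^\circ\) minimizes \(V\).

If \(\zeta\) fits \(\xi^k\), then (5), (15) and \(\varepsilon/R<\gamma\) give \(\lambda_i^kA_i\zeta\ge0\) for all \(i\). Hence

\[
\zeta^T\xi^{k-1}-\zeta^T\xi^k=\sum_i|\lambda_i^k|\,|A_i\zeta|\ge0.\tag{16}
\]

Taking \(\zeta\) active at \(\xi^k\) shows that \(V(\xi^k)\le V(\xi^{k-1})\).

In the case of (13), the sequence starts at a minimizer of \(V\), so \(V(\xi^k)\) is constant. By (16), a slope active at \(\xi^k\) is then active at \(\xi^{k-1}\). Thus every slope active at \(\xi^{k_1}\) is \(0\). This gives \(1=\|\hat X(\xi^{k_1})\|\le1/2\), a contradiction.

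In the case of (14), \(V(\xi^k)\) decreases to a finite limit \(V_\infty\). Consider the nonempty sets

\[
\Xi_k:=\{\zeta:\zeta^T\xi^k+c_\zeta\ge V_\infty\}.
\]

For large \(k\), their elements fit \(\xi^k\) by (12), and so \(\Xi_k\subseteq\Xi_{k-1}\) by (16). Hence some \(\zeta\) lies in all \(\Xi_k\) with \(k\) large.

If \(A_i\zeta\ne0\), then (15) excludes the first alternative in (ii), and summing (16) excludes the second. Thus \(A\zeta=0\), and so \(\zeta^T(\xi^k-\xi^\circ)=0\).

On the other hand, if \(\zeta_j\ne0\), then (15) and the monotonicity of \(\hat X_j\) give \(\zeta_j(\xi_j^k-\xi_j^\circ)>0\) for large \(k\). Therefore \(\zeta=0\), and \(1=\limsup\|\hat X(\xi^k)\|\le1/2\), a contradiction.

(QED)

We now return to (3). The next corollary covers diagonal inner products (\(U=I\)) and inner products of the form \(A^TDA\) (\(U=A\)).

**Corollary 4** *Fix \(A\), a finite set \(\mathcal S\) of sketches, and a matrix \(U\) with \(n\) linearly independent columns. There is a constant \(C=C(A,\mathcal S,U)\) with the following property. Let \(B=U^TDU\) with any positive diagonal \(D\), let \(Ax^*+\eta=b\), and run (3) with sketches from \(\mathcal S\) in any order. Then the first inequality in (2) holds. The second holds if \(\bigcap_{S\in\mathcal S}\ker S^TA=\{0\}\) and every sketch is used infinitely often.*

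**Proof** Put \(y^k:=Ux^k\) and \(y^*:=Ux^*\). Let \(\tilde A\) consist of the blocks \(I-UU^\dagger\) and \(S^TAU^\dagger\), \(S\in\mathcal S\).

By (4), \(D(y^k-y^{k-1})\) is a combination of the rows of the first block and of the block just used. On these rows, \(\tilde A(y^k-y^*)\) has modulus at most \(\varepsilon:=\max_S\|S^T\eta\|_2\). So \((y^k)\) is \(\varepsilon\)-admissible for \(\tilde A\) in the geometry \(X(\xi)=D^{-1}\xi\).

Under the extra assumptions, \(\tilde A\) has full column rank and (ii) holds. Apply Theorem 3 with \(p=1\).

(QED)

In particular, under the rank condition, (2) holds almost surely for independent sampling from \(\mathcal S\), with the same constant for all positive probabilities. A single step with \(S=I\) gives back the Dikin–Stewart–Todd theorem.

**Corollary 5** *Let \(A\) have nonzero rows, let \(\mu\ge0\), and let \(x^*\) minimize \(\mu\|x\|_1+\|x\|_2^2/2\) subject to \(Ax=b-\eta\). Consider the sparse Kaczmarz method*

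\[
\xi^k=\xi^{k-1}-\frac{A_ix^{k-1}-b_i}{\|A_i\|_2^2}A_i^T,\qquad x_j^k=\operatorname{sign}(\xi_j^k)\max(|\xi_j^k|-\mu,0),
\]

*started at \(\xi^0=0\), with every row used infinitely often. Then \(\limsup\|x^k-x^*\|\le C\|\eta\|\), where \(C\) depends only on \(A\).*

**Proof** Soft thresholding is 2-tame and 1-Lipschitz. So no step passes its hyperplane \(A_ix=b_i\), and the sequence is \(\|\eta\|\)-admissible. The optimality condition for \(x^*\) gives (i).

If \(\sum_k|\lambda_i^k|<\infty\), then the residuals of row \(i\) tend to zero along the steps that use it. This gives (ii).

(QED)

## 4. Size of the constant

For diagonal weights, a function similar to \(V\) can be written down directly.

**Theorem 6** *Let the entries of \(A\) be integers of modulus at most \(M\), where \(M\ge1\). Let \(B\) be positive diagonal and \(X(\xi)=B^{-1}\xi\). Every \(\varepsilon\)-admissible sequence with \(x^0=x^*\) satisfies*

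\[
\|x^k-x^*\|\le(2M)^{4^{n+1}}\varepsilon.
\]

*If \(A\) has full column rank, the horizon \(\limsup\|x^k-x^*\|\) of (3) with \(S=e_i\) is at most \((2M)^{4^{n+1}}\|\eta\|\), for every starting point and every order that uses each row infinitely often.*

**Proof** Assume that \(x^*=0\), \(\varepsilon>0\) and \(B=\operatorname{diag}(\beta_j)\) with \(\beta_1\ge\dots\ge\beta_n\). Put \(M_n:=M\) and \(M_{j-1}:=2M_j^2\), so that \(\prod_j2M_j\le(2M)^{2^n}\).

A *triangular system* is a family of integer rows \((c_j)_{j\in J}\), \(J\subseteq\{1,\dots,n\}\), such that \(c_j\) has its last nonzero entry in position \(j\) and \(\|c_j\|\le M_j\). With \(Q:=(2M)^{2^{n+2}}\), define

\[
r(J):=\varepsilon\,Q^{\sum_{j\in J}2^{n-j}},\qquad h(J):=\sum_{j\in J}\beta_j\,r(J\cap[1,j])^2.
\]

Since \(2^{n-j}=1+\sum_{i>j}2^{n-i}\), we have

\[
h(J\cup\{j\})-h(J)\ge\beta_jQ^2r(J)^2\qquad(j\notin J).\tag{17}
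\]

Let \(V(x)\) be the maximum of \(\|x\|_B^2-\|x-\zeta\|_B^2+h(J)\) over all triangular systems and all solutions \(\zeta\) of \(c_j\zeta=0\), \(j\in J\). Fix \(x\) and a maximizer. Then \(\zeta\) is the \(B\)-orthogonal projection of \(x\) onto the solution space.

Let \(\zeta^j\) be the projection for the subsystem indexed by \(J\cap[1,j]\), so that \(\zeta^0=x\) and \(\zeta^n=\zeta\). Pythagoras' theorem and maximality give

\[
\|\zeta^j-\zeta^{j-1}\|_B^2\le h(J)-h(J\cap[1,j-1])\le n\beta_jr(J)^2.
\]

The vector on the left vanishes after position \(j\), and the weights up to that position are at least \(\beta_j\). Summing over \(j\), we obtain

\[
\|x-\zeta\|_2\le n^{3/2}r(J).\tag{18}
\]

Let \(a\) be a row of \(A\) with \(a\zeta\ne0\). We claim that \(ax\) has the sign of \(a\zeta\) and modulus greater than \(\varepsilon\). Suppose not. Then (18) gives \(|a\zeta|\le(1+Mn^2)r(J)\).

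Starting from \(a'=a\), replace \(a'\) by \((c_i)_ia'-a_i'c_i\) as long as the last nonzero position \(i\) of \(a'\) lies in \(J\). On the solution space, \(a'\) remains a nonzero multiple of \(a\), with a factor of modulus at most \(\prod_iM_i\). We end with a last nonzero position \(j\notin J\) and \(\|a'\|\le M_j\). Thus adding \(a'\) gives a triangular system indexed by \(J\cup\{j\}\).

Let \(v\) solve the original system, with \(v_j=1\) and \(v_i=0\) for the other \(i\notin J\). By forward substitution, \(v\) vanishes before position \(j\) and \(\|v\|_1\le\prod_i(1+M_i)\). The vector \(\zeta':=\zeta-(a'\zeta/a_j')v\) solves the enlarged system, and

\[
\|\zeta'-\zeta\|_B\le\sqrt{\beta_j}\,(2M)^{2^{n+1}}(1+Mn^2)\,r(J)<\sqrt{\beta_j}\,Q\,r(J).
\]

By Pythagoras' theorem and (17), this contradicts maximality. The claim follows.

At \(x=x^k\), the claim and (5) give \(\zeta^TBx^k\le\zeta^TBx^{k-1}\). Hence

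\[
V(x^k)\le V(x^{k-1})\le\dots\le V(0)=h(\{1,\dots,n\}).
\]

So the system \(c_j=e_j^T\), \(j=1,\dots,n\), with \(\zeta=0\) is a maximizer at every \(x^k\). Now (18) gives \(\|x^k\|\le n^{3/2}Q^{2^n-1}\varepsilon\le Q^{2^n}\varepsilon\), which is the first assertion.

For the second, the error of (3) is the sum of a noisy part started at \(x^*\) and a noiseless part. The latter tends to zero by Corollary 4.

(QED)

The double exponential cannot be avoided. For \(n\ge2\), consider the \(3n-1\) equations

\[
x_1=1,\qquad x_j=0\quad(1\le j\le n),\qquad x_j=x_1,\quad x_j=8x_1\quad(2\le j\le n).\tag{19}
\]

With \(x^*=0\), only one equation is perturbed, and \(\|\eta\|=1\). Every nonsingular square subsystem has its solution in \([0,8]^n\).

**Theorem 7** *Let \(\beta_1=1\) and \(\beta_j=64^{2^{j-2}-1}\) for \(j\ge2\). There is a periodic order, using every equation of (19), for which the Kaczmarz method with \(B=\operatorname{diag}(\beta_j)\) and \(x^0=0\) satisfies*

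\[
\limsup_{k\to\infty}\|x^k-x^*\|\ge2^{2^{n-2}+1}.
\]

**Proof** We first allow steps that stop short of their hyperplanes. In the variables \(\xi_j=\beta_jx_j\), this permits three moves.

- Transfer any amount from \(\xi_s\) to \(\xi_1\), while \(x_1\le x_s\). The equation \(x_1=1\) serves as a source \(s=0\) with the fixed value \(x_0=1\).
- Add \(q\) to \(\xi_t\) and remove \(8q\) from \(\xi_1\), while \(x_t\le8x_1\).
- Reset a coordinate to zero.

Put \(f_k:=2^{2^{k-1}+1}\) and \(r_k:=64^{2^{k-1}}\). Then \(f_{k+1}=f_k^2/2\) and \(\beta_{k+1}=r_k/64\).

For \(1\le k<n\) we construct a routine \(P_k(s,t,v)\), where \(v>0\), \(t>k\), and \(s\ne t\) is either \(0\) or greater than \(k\). It starts with \(x_1=\dots=x_k=0\). It lowers \(\xi_s\) monotonically by \(\beta_{k+1}v\) (unless \(s=0\)), raises \(\xi_t\) monotonically by \(f_kv/64\), and restores all other coordinates. Its moves are permitted if, at the end, \(x_s\ge v\) and \(x_t\le f_kv\).

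For \(P_1\), raise \(x_1\) to \(v\) from \(s\), lower it to \(v/2\) by feeding \(t\), and reset it.

For \(P_{k+1}\), first run \(P_k(s,k+1,v)\) exactly \(r_k\) times. This raises \(x_{k+1}\) to \(f_kv\) and lowers \(\xi_s\) by \(r_k\beta_{k+1}v=\beta_{k+2}v\). Next run \(P_k(k+1,t,f_kv/2)\). This lowers \(x_{k+1}\) to \(f_kv/2\) and raises \(\xi_t\) by \(f_{k+1}v/64\), and it is permitted if \(x_t\le f_{k+1}v\) at the end. Finally, reset \(x_{k+1}\).

Running \(P_{n-1}(0,n,1)\) exactly \(r_{n-1}\) times from the origin gives \(x_n=f_{n-1}\).

Each shortened step is a convex combination of the identity and an exact projection. As in [11, Corollary 4.4], the final point is therefore a convex combination of points reached by exact projections. One of these has \(x_n\ge f_{n-1}\). After reaching it, use every equation once, reset all coordinates, and repeat.

(QED)

The reuse of light coordinates in this proof resembles Bennett's reversible pebbling strategy [21]. By Theorems 6 and 7, for each fixed \(M\ge8\) and \(\|\eta\|=1\), the worst horizon over full-column-rank integer matrices, diagonal weights and orders that use each row infinitely often is \(2^{2^{\Theta(n)}}\).

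Two restrictions in Theorem 3 are necessary.

- Arbitrary inner products cannot be allowed. If \(B^{-1}e_1=(1,L)^T\), a single step on \(x_1=1\) takes the origin to \((1,L)^T\), and \(L\) is arbitrary.
- The weights cannot change freely from step to step. For the consistent system \(x_2=2x_1\), \(x_2=x_1\), start at \((1,1)\). Project on the first equation with \(x_2\) light, and then on the second with \(x_1\) light. This nearly doubles the point, and it can be repeated.

We do not know whether the dependence of \(C\) on \(p\) can be removed, and we have no explicit constant for nonlinear geometries.
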